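# Virtual Fragments: Complete Representations of 3D Molecular Graphs with Near-Optimal Distortion in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation of a 3D molecular graph should separate different conformations, reflect how different they are, and be cheap to compute. The transformation of ComENet is cheap, but it fails on collinear atoms and distorts the root-mean-square deviation (RMSD) by $\Omega(n^2)$ on a chain of $n$ atoms. Published representations with small distortion take superlinear time. We show that all three goals can be met together. In $O(n)$ operations we turn any configuration into $O(n)$ *virtual fragments* of bounded size. Aligning each fragment separately reproduces the global RMSD within a factor $1\pm\varepsilon$. Hence any representation of small graphs extends to graphs of every size, in linear time and with almost the same distortion. We obtain distortion $2\sqrt2+\varepsilon$ under SE(3), and $\sqrt2+\varepsilon$ under E(3), where $\sqrt2$ is optimal at any cost. The construction is nonlinear, and we prove that linear mixing by plane rotations would need $\Omega(n\log n)$ operations.

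## 1 Introduction

Invariant networks for molecules replace coordinates by quantities that rigid motions preserve. Wang et al. [1] call such a transformation *complete* if it determines the coordinates up to SE(3). Their main result, Proposition 1, asserts that one distance and three angles per edge are complete on connected graphs. The cost is $O(nk)$ for $n$ nodes of average degree $k$.

Two issues remain. First, the angles need reference planes, which do not exist when the reference atoms are collinear. Second, completeness allows distant conformations to have nearly equal features. The quantitative requirement is small *distortion*: feature distance should be proportional to RMSD up to a small factor.

We resolve both issues without increasing the order of the cost. **Our contributions are the following.** (i) We reduce global alignment to independent alignments of bounded-size fragments, with loss $1\pm\varepsilon$ (Theorem 1). (ii) We obtain a transformation that is complete on all 3D graphs, with $O(n)$ features and $O(n)$ operations. Its distortion is within $1+\varepsilon$ of that of any given family of transformations, however expensive (Theorem 2). (iii) We prove that local features cannot achieve this (Proposition 1), and neither can linear mixing by plane rotations (Proposition 2).

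**Relations with Prior Work.** The closest results come from bi-Lipschitz invariant theory. Derksen [2] proved that the square root of the Gram matrix has distortion $\sqrt2$ under E(3). Blum-Smith et al. [3] showed that this is optimal and obtained $2\sqrt2$ under SE(3). We apply their maps to our fragments, so these two constants are theirs. The reduction to linear time is new.

| Transformation | Group | Distortion | Features | Operations |
|---|---|---|---|---|
| ComENet [1] | SE(3) | infinite; $\Omega(n^2)$ near a zigzag chain | $O(nk)$ | $O(nk)$ |
| Gram root [2] | E(3) | $\sqrt2$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Projected Gram root [2] | E(3) | finite, no bound given | $O(n)$ | – |
| Gaussian sketch [4] of the Gram root | E(3) | $\sqrt2+\varepsilon$ | $O(n)$ | $O(n^3)$ |
| Gram root and Plücker coordinates [3] | SE(3) | $2\sqrt2$ | $\Theta(n^3)$ | $\Theta(n^3)$ |
| **This work** | E(3) | $\sqrt2+\varepsilon$ | $O(n)$ | $O(n)$ |
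| **This work** | SE(3) | $2\sqrt2+\varepsilon$ | $O(n)$ | $O(n)$ |

## 2 The Proposed Fragmentation Scheme

### 2.1 Notations & Definitions

**Notations.** As in [1], a 3D graph $G=(V,A,P)$ has numbered nodes, whose positions are the rows of $P\in\mathbb R^{n\times3}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for the largest row norm. An *isometry* is a linear map that preserves norms. We put $\operatorname{cl}(t)=\min(1,\max(0,t))$, applied entrywise to vectors.

For a closed subgroup $\Gamma$ of $\mathrm O(3)$, let
$$d_\Gamma(P,P')=\min_{R\in\Gamma}\|P-P'R\|.$$
For two 3D graphs with the same $V$ and $A$, let $d_\Gamma(G,G')$ be this distance between their centered position matrices. It equals $\sqrt n$ times the RMSD, under SE(3) for $\Gamma=\mathrm{SO}(3)$ and under E(3) for $\Gamma=\mathrm O(3)$.

**Definition 1 (Distortion).** A transformation $\mathcal T$ has distortion at most $\kappa$ if there is $c>0$ such that, for all such pairs,
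$$c\,d_\Gamma(G,G')\le\|\mathcal T(G)-\mathcal T(G')\|\le\kappa c\,d_\Gamma(G,G').$$
The same definition applies to maps on matrices. For $\Gamma=\mathrm{SO}(3)$, finite distortion implies completeness in the sense of [1].

An *operation* is a step of real arithmetic, a comparison, an elementary function, a symmetric $3\times3$ eigendecomposition, or a memory access. Our algorithm reads fixed index tables that depend only on $n$ and $\varepsilon$ (Sec. 3.2).

In the construction and its analysis, $\varepsilon>0$ is small, $O(\cdot)$ hides absolute constants, and $C$ denotes constants depending only on $\varepsilon$. One further parameter $\lambda$ is chosen last, and $C$ does not depend on it.

### 2.2 Limits of Local Features

Call $\mathcal T=(\mathcal T_1,\dots,\mathcal T_n)$ *$r$-local* if each $\mathcal T_i$ is an SE(3)-invariant function of the positions within $r$ hops of node $i$. The transformation of [1] is 2-local, under any invariant convention for undefined angles.

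**Proposition 1.** *Let $\mathcal T$ be $r$-local on a path with $n\ge\max(6,2r+2)$ nodes, where $r\ge1$. Then $\mathcal T$ is not complete. Moreover, its distortion is $\Omega(n^2/r^2)$ on every neighborhood of the zigzag $\mathbf p_i=(i,(-1)^i,0)$.*

The proof is in Appendix A.5. The first claim is a variant of the chain examples of Joshi et al. [5]. For $r=2$ the carbon skeleton of hex-3-yne is a counterexample, so Proposition 1 of [1] needs a non-collinearity hypothesis. The second claim shows that this hypothesis does not give stability.

We therefore build new neighborhoods out of virtual nodes, each a linear combination of the original positions. The coefficients depend on the input, but they vary slowly.

### 2.3 Degenerate Shapes via Scale Splitting

A nearly linear or nearly planar molecule carries information at very different scales. We separate these first. Let $\zeta=\frac12e^{-\pi/(2\varepsilon)}$.

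**Lemma 1 (Splitting).** *From $P$ one can compute in $O(n)$ operations matrices $X_j\in\mathbb R^{n\times3}$ with $\|X_j\|^2\le n$, and $N_j\in\mathbb R^{3\times3}$, for $j=1,2,3$. Replacing $P$ by $PR$ with $R\in\mathrm O(3)$ replaces them by $X_jR$ and $R^TN_jR$. For all $P,P'$ and all $B\in\mathbb R^{3\times3}$,*
$$\sum_j\|X_jN_j-X'_jN'_j\|^2=(1\pm O(\varepsilon))\|P-P'\|^2,\tag{1}$$
$$(\|N_j\|+\|N'_j\|)\,\|X_j-X'_j\|=O(\|P-P'\|),\tag{2}$$
$$\zeta^2n\|N_jB\|^2\le\|X_jN_jB\|^2\le\|PB\|^2.\tag{3}$$

Primes always mark quantities computed from a second input. Lemmas 1–4 are proved in Appendices A.1–A.4.

### 2.4 Virtual Nodes via Stable Packing

Our main tool stores a sparse collection in a short array so that adding items barely moves those already present. A *piece* is an element of $[m]\times[m]$. A set of pieces is *stacked* if, along with $(i,l)$, it contains $(i,l')$ for all $l'<l$.

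**Lemma 2 (Packing).** *For every $\xi\in(0,1)$ there is $\delta\in(0,1)$ such that the following holds for every power of two $m\ge2$. Call a demand $x\in[0,1]^{[m]\times[m]}$ admissible if its support is stacked and has size at most $\delta m$. From the nonzero entries of an admissible $x$, one can compute in $O(m)$ operations unit vectors $u_p(x)\in\mathbb R^{m/2}$ with pairwise disjoint supports, one for each $p$ with $x_p=1$. For admissible $x\le x'$,*
$$\sum_{p:\,x_p=1}\|u_p(x)-u_p(x')\|^2\le\xi^2\|x-x'\|^2.$$

We use packing twice. The first use splits distant atoms into many virtual nodes of bounded norm.

**Lemma 3 (Flattening).** *There is a power of two $M\in[n,Cn]$ with the following property. Each $X$ with $\|X\|^2\le n$ has an isometry $L_X:\mathbb R^n\to\mathbb R^{M/2}$, depending only on the row norms of $X$, such that $\|L_XX\|_\infty\le2$. Computing $L_XX$ takes $O(M)$ operations. For any two such matrices there is an isometry $L$ with*
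$$\|(L_X-L)X\|,\ \|(L_{X'}-L)X'\|\le2\varepsilon\|X-X'\|.$$

The second use moves virtual nodes away from a small set of obstacles. We call the indices in $[M]$ *slots*.

**Lemma 4 (Routing).** *There is $\delta>0$, depending only on $\varepsilon$, with the following property. Each $o\in[0,1]^M$ with $\|o\|_1\le\delta M/32$ has an isometry $J_o:\mathbb R^{M/2}\to\mathbb R^M$ that can be applied in $O(M)$ operations. Row $u$ of $J_oY$ vanishes whenever $o_u=1$, and*
$$\|J_oY\|_\infty=O(\|Y\|_\infty),\qquad\|(J_o-J_{o'})Y\|=O(\|Y\|_\infty\|o-o'\|).$$

### 2.5 Fragmentation Scheme

Fix a symmetric stochastic $M\times M$ matrix $\Omega$ with $\|\Omega-\mathbf 1\mathbf 1^T/M\|_{\rm op}\le\lambda$ and at most $D=D(\lambda)$ nonzero entries per row. Such matrices exist. For fixed $D$ and all large even $M$, there are $D$-regular graphs whose nontrivial eigenvalues are at most $2\sqrt{D-1}+1$ in absolute value [6]. For the remaining $M$, take $\Omega=\mathbf 1\mathbf 1^T/M$ and enlarge $D$.

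Suppose the rows of a matrix $Z$ are grouped into blocks $Z_u$, one per slot. Its *fragment* $Z_{[s]}$ stacks the blocks $\sqrt{\Omega_{su}}\,Z_u$ over the neighbors $u$ of $s$. Then $\sum_s\|Z_{[s]}\|^2=\|Z\|^2$ and $Z_{[s]}^TH_{[s]}=\sum_u\Omega_{su}Z_u^TH_u$. The spectral bound gives
$$\sum_s\Big\|Z_{[s]}^TH_{[s]}-\frac{Z^TH}M\Big\|^2\le\lambda^2\max_u\|Z_u\|^2\,\|H\|^2.\tag{4}$$

Given $P$, we perform four steps for each pair $(X,N)=(X_j,N_j)$ of Lemma 1.

1. **Flatten.** Let $Y=L_XX$. When forming fragments, pad $Y$ with zeros to $M$ rows.
2. **Find obstacles.** With $\eta=\zeta^2n/(2M)$, let
$$\beta_s=\operatorname{cl}\big(\|Y_{[s]}^TY_{[s]}-X^TX/M\|/\eta\big),\qquad o=\operatorname{cl}(\Omega\beta/\varepsilon).$$
3. **Route.** Let $W=J_oY$.
4. **Assemble.** Let $\Xi^j$ have the two rows $\sqrt{1-\varepsilon}\,W_u$ and $\sqrt\varepsilon\,Y_u$ in slot $u$. Let $Z^j=\Xi^jN$.

Finally, $Z(P)$ stacks $Z^1,Z^2,Z^3$ slot by slot. The output consists of its $M$ fragments, each padded with zeros to $b=6D$ rows.

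Here $W$ carries the geometry, while the faint copy of $Y$ acts as a reference that resists rotations of single fragments. The obstacles keep $W$ away from places where this reference is poor.

By (4), $\|\beta\|\le2\lambda\sqrt n/\eta$. Thus $\|o\|_1\le C\lambda M$, and step 3 is legitimate for small $\lambda$. Writing $Y^TY-Y'^TY'=Y^T(Y-Y')+(Y-Y')^TY'$ and applying (4) to each term gives
$$\|\beta-\beta'\|+\|o-o'\|\le C\lambda\|Y-Y'\|\le C\lambda\|X-X'\|.\tag{5}$$
The quantities $L_X$, $\beta$ and $o$ are invariant under $\mathrm O(3)$, so $Z(PR)=Z(P)R$.

## 3 Merits of the Scheme

### 3.1 Geometric Completeness and Stability

**Theorem 1.** *For every $\varepsilon>0$ there is $b$ such that, for every $n$, there are $M=O_\varepsilon(n)$ maps $Z_{[s]}:\mathbb R^{n\times3}\to\mathbb R^{b\times3}$, jointly computable in $O_\varepsilon(n)$ operations, with the following property. For every closed subgroup $\Gamma\le\mathrm O(3)$ and all $P,P'$,*
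$$(1-\varepsilon)\,d_\Gamma(P,P')^2\le\sum_{s=1}^Md_\Gamma\big(Z_{[s]}(P),Z_{[s]}(P')\big)^2\le(1+\varepsilon)\,d_\Gamma(P,P')^2.$$

*Proof.* We prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. The cost is counted in Sec. 3.2. We take $\lambda$ so small that $C\sqrt\lambda\le\varepsilon$ for each of the finitely many constants $C$ below.

**One common rotation.** Let $P,P'$ be arbitrary and put $\Delta=\|P-P'\|$. Fix $j$. Lemma 3 and (2) give
$$\|YN-Y'N'\|=\|XN-X'N'\|\pm O(\varepsilon)\Delta.$$
Next,
$$WN-W'N'=J_o(YN-Y'N')+(J_o-J_{o'})Y'N'.$$
The last term has norm at most $C\lambda\Delta$, by Lemma 4, (5) and (2). Summing over $j$ and using (1), we get
$$\|Z(P)-Z(P')\|^2=(1\pm O(\varepsilon))\|P-P'\|^2.\tag{6}$$

By equivariance we may assume from now on that $\Delta=d_\Gamma(P,P')$. Put $H=Z-Z'$ and $H^j=Z^j-Z'^j$. Since $d_\Gamma(Z_{[s]},Z'_{[s]})\le\|H_{[s]}\|$, equation (6) proves the upper bound.

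**Independent rotations.** Let $R_s\in\Gamma$ be optimal for fragment $s$, and put $B_s=I-R_s$. The gain from using $R_s$ is
$$g_s=\|H_{[s]}\|^2-d_\Gamma(Z_{[s]},Z'_{[s]})^2=\sum_jg_s^j,$$
where
$$g_s^j=\|H^j_{[s]}\|^2-\|H^j_{[s]}+Z'^j_{[s]}B_s\|^2=-2\big\langle(\Xi'^j_{[s]})^TH^j_{[s]},\,N'_jB_s\big\rangle-\|\Xi'^j_{[s]}N'_jB_s\|^2.\tag{7}$$
By (6), it remains to show $\sum_sg_s=O(\varepsilon)\Delta^2$.

Define the deviations
$$e_s^j=(\Xi'^j_{[s]})^TH^j_{[s]}-\frac{(\Xi'^j)^TH^j}M,\qquad c_s^j=(\Xi'^j_{[s]})^T\Xi'^j_{[s]}-\frac{(\Xi'^j)^T\Xi'^j}M.$$
The blocks of $\Xi'^j$ have norm $O(1)$, and $\|\Xi'^j\|^2\le n\le M$. So (4) yields
$$\sum_s\|e_s^j\|^2=O(\lambda^2\Delta^2),\qquad\sum_s\|c_s^j\|^2=O(\lambda^2M).$$
Call $s$ *typical* if $\|c_s^j\|\le\sqrt\lambda$ for all $j$. Only $O(\lambda M)$ fragments are atypical. There are three cases.

*Case (1): $s$ is typical.* In (7), replace each local product by its mean plus its deviation, and apply the AM–GM inequality. This gives
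$$g_s\le\frac{\|H\|^2-\|Z-Z'R_s\|^2}M+\sum_j\Big(\frac{\|e_s^j\|^2}{\sqrt\lambda}+2\sqrt\lambda\,\|N'_jB_s\|^2\Big).$$
Let $\Delta_s=\|P-P'R_s\|$. Optimal alignment gives $\Delta_s\ge\Delta$, and hence $\|P'B_s\|\le2\Delta_s$. By (3), $\|N'_jB_s\|^2\le C\Delta_s^2/M$. By (6) applied to $P$ and $P'R_s$, we have $\|Z-Z'R_s\|^2\ge(1-O(\varepsilon))\Delta_s^2$. Therefore
$$g_s\le\frac{(1+O(\varepsilon))\Delta^2-(1-O(\varepsilon))\Delta_s^2}M+\sum_j\frac{\|e_s^j\|^2}{\sqrt\lambda}.$$
Since $\Delta_s\ge\Delta$, the typical fragments contribute at most $O(\varepsilon+\lambda^{3/2})\Delta^2$.

In the other two cases we fix $j$ and omit it from the matrices.

*Case (2): $s$ is atypical and $\beta'_s<1$.* By the definition of $\beta'_s$ and (3),
$$\|\Xi'_{[s]}N'B_s\|^2\ge\varepsilon\|Y'_{[s]}N'B_s\|^2\ge\varepsilon\Big(\frac{\zeta^2n}M-\eta\Big)\|N'B_s\|^2=\varepsilon\eta\|N'B_s\|^2.$$
Completing the square in (7) gives
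$$g_s^j\le\frac{\|(\Xi'_{[s]})^TH_{[s]}\|^2}{\varepsilon\eta}\le C\Big(\|e_s\|^2+\frac{\Delta^2}M\Big).$$
There are $O(\lambda M)$ such fragments, so they contribute at most $C\lambda\Delta^2$.

*Case (3): $s$ is atypical and $\beta'_s=1$.* We use $g_s^j\le\|H_{[s]}\|^2$. With $F=WN-W'N'$, these fragments contribute at most
$$\sum_u(\Omega\beta')_u\|H_u\|^2\le\varepsilon\|YN-Y'N'\|^2+\sum_u(\Omega\beta')_u\|F_u\|^2.$$
The first term is $O(\varepsilon)\Delta^2$. If $F_u\ne0$, then $o_u<1$ or $o'_u<1$, and so $(\Omega\beta')_u\le\varepsilon+|(\Omega(\beta-\beta'))_u|$. The last sum is thus at most
$$\varepsilon\|F\|^2+\|\beta-\beta'\|\,\|F\|_\infty\|F\|.$$
Here $\|F\|=O(\Delta)$ and $\|F\|_\infty=O(\|N\|+\|N'\|)$. By (5) and (2), the bound is at most $(O(\varepsilon)+C\lambda)\Delta^2$.

Adding the three cases proves the lower bound. $\square$

### 3.2 Efficiency

**Linear Cost.** Splitting takes $O(n)$ operations. Flattening and routing take $O(M)$. Finding the obstacles and writing the fragments take $O(DM)$. The total is $O_\varepsilon(n)$ in the worst case.

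The tables consist of $\Omega$ and the hash values used in Lemma 2. There are $O_\varepsilon(n^3)$ hash values, of which one evaluation reads $O_\varepsilon(n)$. With probability at least $0.99$, uniformly random values work for all inputs simultaneously. They can therefore be drawn on first use and stored.

**Efficiency via Nonlinearity.** A natural alternative is to mix the atoms by a fixed fast transform, such as a randomized Hadamard transform. This approach cannot reach linear time.

**Proposition 2.** *Let $L$ be obtained by padding the input with zeros and applying $T$ orthogonal gates, each acting on two coordinates. Partition the rows of $LP$ into fixed fragments of at most $b$ rows. If these satisfy the lower bound of Theorem 1 for $\mathrm{SO}(3)$ or $\mathrm O(3)$, then*
$$T\ge\frac{1-\varepsilon}2\,n\log_2\frac{n-1}b.$$

The proof, in Appendix A.6, uses Ailon's entropy potential [7].

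## 4 The Complete Transformation

Let $\Phi$ be a $\Gamma$-invariant feature map on $\mathbb R^{b\times3}$. For a 3D graph with centered positions $P$, define
$$\mathcal T(G)=\big[\Phi(Z_{[s]}(P))\big]_{s=1,\dots,M}.$$

**Theorem 2.** *Suppose that for each $b$ some map on $\mathbb R^{b\times3}$ has distortion at most $\kappa$ for $d_\Gamma$, and is computable with a number of operations bounded in terms of $b$. Then for every $\varepsilon>0$ and $n$ there is a transformation of all 3D graphs on $n$ nodes with distortion at most $(1+\varepsilon)\kappa$, using $O_\varepsilon(n)$ features and $O_\varepsilon(n)$ operations. In particular, this cost suffices for:*

1. *a complete SE(3)-invariant transformation of distortion at most $2\sqrt2+\varepsilon$;*
2. *an E(3)-invariant transformation of distortion at most $\sqrt2+\varepsilon$.*

*Proof.* Square the inequalities for $\Phi$, sum them over the fragments, and apply Theorem 1. The distortion is at most $\kappa\sqrt{(1+\varepsilon)/(1-\varepsilon)}$. Each fragment costs $O_\varepsilon(1)$ operations, since $b$ does not depend on $n$. Rescaling $\varepsilon$ gives the general claim.

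For part 2, use [2, Theorem 3]: for all $Z,Z'\in\mathbb R^{b\times3}$,
$$d_{\mathrm O(3)}(Z,Z')\le\|\sqrt{ZZ^T}-\sqrt{Z'Z'^T}\|\le\sqrt2\,d_{\mathrm O(3)}(Z,Z').\tag{8}$$
For part 1, use the bound $2\sqrt2$ of [3, Theorem 20], in the explicit form given in Appendix A.7. $\square$

The orders in $n$ are optimal. A complete transformation must read every position, and a continuous one needs at least $3n-6$ features, by invariance of domain. For $n\ge4$, no map into any Hilbert space has distortion below $\sqrt2$ under either group [3]. Any improvement of the constant $2\sqrt2$ by a computable map carries over to linear time through Theorem 2.

## 5 Related Work

One line of work studies *qualitative completeness*. Joshi et al. [5] analyze the limits of invariant message passing. Sverdlov and Dym [8] prove generic completeness of equivariant message passing on connected graphs. Dym et al. [9] give a complete all-to-all architecture. These papers also factor out node permutations, whereas we follow the definition of [1], in which nodes are numbered.

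A second line studies *distortion* [2, 3]. Differences of Gram roots have rank at most six, so low-rank restricted isometries [4] compress them to $O(n)$ numbers. This shortens the output but does not give linear time.

Our tools have several sources. Hashing in rounds into shrinking tables goes back to Broder and Karlin [10]. Berger et al. [11] use it to obtain memoryless assignments with polylogarithmic switching cost, with a union bound over the surviving sets. Lemma 2 is a continuous relative in which spare capacity buys an arbitrarily small switching cost. The recursion in Lemma 4 follows the pattern of Spielman's linear-time codes [12] and uses unbalanced Haar wavelets [13]. The slow rotations on a logarithmic scale in Lemmas 1 and 3 are a classical device for near-isometries [14].

## 6 Conclusions, Limitations, and Outlook

Complete representations of 3D graphs can be computed in linear time, and requiring linear time costs only a factor $1+\varepsilon$ in distortion.

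The result is asymptotic and assumes exact arithmetic. Its constants are far too large for practical use, and we report no experiments. Smaller constants and explicit tables are natural next goals. We also do not determine the optimal distortion under SE(3).

The transformation depends on the node numbering. For features attached to nodes and edges, the completeness of [1] forces such a dependence. In methane, invariant features that commute with renumbering agree on all four hydrogens and all four bonds. They therefore miss an exchange of two hydrogen positions, which no element of SE(3) realizes.

## A Appendix

### A.1 Proof of Lemma 1

Let $\alpha(t)=\min\big(\frac\pi2,\ \varepsilon\max(0,\ln\frac1{2t})\big)$, with $\alpha(0)=\pi/2$. Thus $\alpha=\pi/2$ on $[0,\zeta]$ and $\alpha=0$ on $[1/2,\infty)$. For $P\ne0$, put $\tau=\|P\|$ and $|P|=(P^TP)^{1/2}$, and define
$$\operatorname{head}(P)=P\cos\alpha(|P|/\tau),\qquad\operatorname{tail}(P)=P\sin\alpha(|P|/\tau).$$
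Both are zero for $P=0$. The largest singular value of a nonzero $P$ exceeds $\tau/2$, so taking the tail lowers the rank. Set $P_1=P$ and $P_{j+1}=\operatorname{tail}(P_j)$, so that $P_4=0$. With $\tau_j=\|P_j\|$, let
$$X_j=\frac{\sqrt n}{\tau_j}P_j,\qquad N_j=\frac{\tau_j}{\sqrt n}\cos\alpha(|P_j|/\tau_j),$$
and let both be zero if $P_j=0$. Then $X_jN_j=\operatorname{head}(P_j)$. The cost and equivariance are immediate.

On the range of $N_j$, the eigenvalues of $X_j^TX_j$ are at least $\zeta^2n$. The matrices $(X_jN_j)^TX_jN_j$ sum to $P^TP$. These two facts give (3).

For (1), take singular value decompositions $P=\sum_i\sigma_iu_iv_i^T$ and $P'=\sum_l\sigma'_lu'_lv_l'^T$ with positive singular values. Put $\Delta=\|P-P'\|$, $a_{il}=\langle u_i,u'_l\rangle$, $b_{il}=\langle v_i,v'_l\rangle$ and $\alpha_i=\alpha(\sigma_i/\tau)$. The map $(\operatorname{head},\operatorname{tail})$ preserves norms, and it changes the squared distance by
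$$2\sum_{i,l}\sigma_i\sigma'_l\big(1-\cos(\alpha_i-\alpha'_l)\big)a_{il}b_{il}.$$
We have $|\alpha_i-\alpha'_l|\le\varepsilon(|\ln(\sigma_i/\sigma'_l)|+|\ln(\tau/\tau')|)$ and $xy\ln^2(x/y)\le(x-y)^2$. So the change is at most
$$2\varepsilon^2\sum_{i,l}\big((\sigma_i-\sigma'_l)^2+(\tau-\tau')^2\big)|a_{il}b_{il}|$$
in absolute value. The two numbers
$$u_i^T(P-P')v'_l=\sigma_ib_{il}-\sigma'_la_{il},\qquad u_l'^T(P-P')v_i=\sigma_ia_{il}-\sigma'_lb_{il}$$
have absolute value at most $\Delta$. Adding and subtracting them gives $|\sigma_i-\sigma'_l|(|a_{il}|+|b_{il}|)\le2\Delta$, so $(\sigma_i-\sigma'_l)^2|a_{il}b_{il}|\le\Delta^2$. Also $|\tau-\tau'|\le\Delta$. The change is therefore at most $36\varepsilon^2\Delta^2$. Three applications prove (1) and show $\|P_j-P'_j\|=O(\Delta)$.

Finally, $\max(\tau_j,\tau'_j)\|X_j-X'_j\|\le2\sqrt n\,\|P_j-P'_j\|$ by the triangle inequality, also when one matrix is zero. This gives (2). $\square$

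### A.2 Proof of Lemma 2

Let $\gamma=\xi^2/128$, and let $t$ be an integer that is large in terms of $\gamma$. Put
$$t_r=t^{r+6},\qquad n_r=m\,t_r^{-5},\qquad m_r=m\,2^{-r-2},\qquad\delta=t^{-30}.$$
There is a round for each $r\ge0$ with $n_r\ge1$. Round $r$ has its own $m_r$ slots, and $\sum_rm_r\le m/2$. In round $r$, each piece has $t_r$ *probes*, each pointing to one of these slots.

**The table.** We need the following property.

**(H)** *If $K$ has $h\le n_r$ elements and lies in a stacked set of size at most $m$, then its round-$r$ probes hit at least $(t_r-12)h$ distinct slots.*

Choose all probes independently and uniformly. A set $K$ is specified by three choices:

- an $h$-subset of $[m]$ containing its first coordinates;
- the largest second coordinate above each of these (zero if there is none), with sum at most $m$;
- an $h$-subset of the resulting stacked set.

So there are at most $\binom mh^2\binom{m+h}h\le(m/h)^{4h}$ such sets. Reveal the probes of one set in turn. The probability that at least $12h$ of them hit an already used slot is at most
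$$\binom{ht_r}{12h}\Big(\frac{ht_r}{m_r}\Big)^{12h}\le\Big(\frac hm\,t_r^2\,2^r\Big)^{12h}\le\Big(\frac hm\Big)^{6h},$$
because $m/h\ge t_r^5$. Hence (H) fails with probability at most
$$\sum_r\sum_{1\le h\le n_r}(h/m)^{2h}\le\frac1m\sum_r\sum_{h\ge1}h\,t_r^{-5h}\le\frac{0.01}m.$$
These bounds sum to at most $0.01$ over all powers of two $m\ge2$. Fix tables satisfying (H).

**The algorithm.** Let $a$ be a nonnegative vector indexed by pieces. The *margin* of a probe of $p$ under $a$ is $(a_p-a_q)_+$. Here $q$, the *runner-up*, maximizes $a_q$ among the owners of the other probes in that slot. We read $a_q=0$ if there is no other probe. At most one probe per slot has positive margin.

Each piece has an activity $a$ and a reserve $g$, and makes deposits $z$. Start with $a_{p,0}=\operatorname{cl}(2x_p)$ and $g_{p,0}=\operatorname{cl}(2x_p-1)$. In round $r$, let $f_{p,r}$ be the average margin of the probes of $p$ under $a_{\cdot,r}$, and set
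$$a_{p,r+1}=\operatorname{cl}\Big(\frac{a_{p,r}-f_{p,r}}\gamma-a_{p,r}\Big),\qquad\theta_{p,r}=\frac\pi2\operatorname{cl}\Big(\frac{f_{p,r}-1+3\gamma}\gamma\Big),$$
$$z_{p,r}=g_{p,r}\sin\theta_{p,r},\qquad g_{p,r+1}=g_{p,r}\cos\theta_{p,r}.$$
To form $\tilde u_p$, each round-$r$ probe of $p$ adds to its slot $t_r^{-1/2}$ times its margin under $z_{\cdot,r}$. These vectors have disjoint supports. For $x_p=1$, output $u_p=\tilde u_p/\|\tilde u_p\|$.

**Termination and cost.** The supports $K_r$ of $a_{\cdot,r}$ decrease with $r$, and $|K_0|\le n_0$. Suppose $|K_r|\le n_r$. By (H), at most $24|K_r|$ probes of $K_r$ share a slot with another probe of $K_r$. A piece with at most $\gamma t_r$ such probes has $f_{p,r}\ge(1-\gamma)a_{p,r}$, so it leaves the support. Thus
$$|K_{r+1}|\le\frac{24n_r}{\gamma t_r}\le n_{r+1}.$$
After the last round the support is empty. Only probes of $K_r$ matter in round $r$, and margins need only the two largest values per slot. The cost is $O(m+\sum_rn_rt_r)=O(m)$.

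**The output is defined.** We claim that $g_{p,r}>0$ implies $a_{p,r}=1$. This holds for $r=0$. If $g_{p,r+1}>0$, then $a_{p,r}=1$ by induction and $f_{p,r}<1-2\gamma$, so $a_{p,r+1}=1$. Hence all reserves end at zero, and $\sum_rz_{p,r}^2=g_{p,0}^2$.

If $z_{p,r}>0$, then $a_{p,r}=1$ and $f_{p,r}>1-3\gamma$. A probe that meets another probe of activity one has margin zero. This proves:

**(D)** *If $z_{p,r}>0$, fewer than $3\gamma t_r$ probes of $p$ share a slot with another probe whose owner has a positive deposit in round $r$.*

In particular, $\|\tilde u_p\|^2\ge1-3\gamma\ge1/4$ when $x_p=1$.

**Stability.** Move the demand along the segment from $x$ to $x'$. It remains admissible. All quantities above are Lipschitz in time, so almost everywhere they are all differentiable. We denote derivatives by dots. A quantity at an end of its range has derivative zero, and a maximum has the derivative of any maximizer. So a margin under $a$ has derivative $\dot a_p-\dot a_q$ if it is positive, and zero otherwise.

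Each probe occurs at most once as a winner or a chosen runner-up. Cauchy–Schwarz therefore gives $\|\dot f_{\cdot,r}\|^2\le2\|\dot a_{\cdot,r}\|^2$. By the update rule,
$$\|\dot a_{\cdot,r}\|\le2(3/\gamma)^r\|\dot x\|.$$

A much better bound holds on $S=\{p:a_{p,r}=1\}$, where $\dot a_{p,r}=0$. Form a bipartite multigraph with one edge $pq$ for each slot in which $p\in S$ has positive margin and the runner-up $q$ lies in $K_r\setminus S$. If $E$ is its biadjacency matrix, then $\dot f_{\cdot,r}|_S=-E\dot a_{\cdot,r}/t_r$.

All degrees are at most $t_r$. By (H), any $h$ vertices span at most $12h$ edges, so every subgraph has a vertex of degree at most $24$. Delete such vertices one at a time, and charge each edge to the endpoint deleted first. This splits $E$ into two nonnegative matrices. One has row sums at most $24$ and column sums at most $t_r$, and the other has the reverse. The Schur test gives $\|E\|_{\rm op}\le2\sqrt{24t_r}\le10\sqrt{t_r}$. Since $g_{p,r}$ vanishes outside $S$,
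$$\sum_{p,r}g_{p,r}^2\dot\theta_{p,r}^2\le\Big(\frac\pi{2\gamma}\Big)^2\sum_r\frac{400\,(3/\gamma)^{2r}}{t_r}\,\|\dot x\|^2\le\gamma\|\dot x\|^2$$
for large $t$.

The identity $\dot z_{p,r}^2+\dot g_{p,r+1}^2=\dot g_{p,r}^2+g_{p,r}^2\dot\theta_{p,r}^2$ telescopes in $r$. So $\sum_{p,r}\dot z_{p,r}^2\le5\|\dot x\|^2$. Restricted to the pieces with $x_p=1$, for which $\dot g_{p,0}=0$, the sum is at most $\gamma\|\dot x\|^2$.

A positive entry of $\tilde u_p$ has derivative $(\dot z_{p,r}-\dot z_{q,r})/\sqrt{t_r}$. The runner-up $q$ contributes only if $z_{q,r}>0$, and by (D) it then contributes in fewer than $3\gamma t_r$ slots. Hence
$$\sum_{p:\,x_p=1}\|\dot{\tilde u}_p\|^2\le(2\gamma+2\cdot3\gamma\cdot5)\|\dot x\|^2=32\gamma\|\dot x\|^2.$$
Normalization multiplies this bound by at most $4$, giving $\xi^2\|\dot x\|^2$. Integrating along the segment finishes the proof. $\square$

**Matrix form.** Let $U_x$ have the columns $u_p(x)$ for $x_p=1$ and zero columns elsewhere. Let the nonzero rows of $Q$ lie in $\{p:x_p=1\}$, and let $x\le x'$ be admissible. Each slot lies in the support of at most two differences $u_p(x)-u_p(x')$. Therefore
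$$\|U_xQ\|=\|Q\|,\qquad\|U_xQ\|_\infty\le\|Q\|_\infty,\qquad\|(U_x-U_{x'})Q\|\le2\xi\|Q\|_\infty\|x-x'\|.\tag{9}$$

### A.3 Proof of Lemma 3

Let $\Lambda=\lceil5/\varepsilon\rceil$, $K=4^\Lambda$ and $\xi=\varepsilon/(24\sqrt K)$. Take $\delta$ from Lemma 2, and let $M$ be the least power of two with $\delta M\ge8Kn$.

For $j\ge1$, let $v_j$ be the unit vector that is constant on $\{4^{j-1},\dots,4^j-1\}$ and zero elsewhere. Let $\omega(s)=\sqrt{2/\Lambda}\,\sin(\pi s/\Lambda)$ on $[0,\Lambda]$, and let $\omega=0$ elsewhere. For $r\ge1$, put
$$\varphi(r)=\sum_{j\ge1}\omega(j-\log_2r)\,v_j.$$
The squared sines, and likewise the squared cosines, at $\Lambda$ points spaced $\pi/\Lambda$ apart sum to $\Lambda/2$. So $\varphi(r)$ is a unit vector, and
$$\|\varphi(r)-\varphi(r')\|\le\frac\pi{\Lambda\ln2}\,|\ln(r/r')|\le\varepsilon\,|\ln(r/r')|.$$
Its entries are at most $2/r$, and they vanish beyond index $Kr^2$.

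Consider $\rho\in[1,\infty)^n$ with $\|\rho\|^2\le4n$. Let $S_\rho$ be the isometry sending the $i$-th basis vector $e_i$ to $e_i\otimes\varphi(\rho_i)$. Define the demand
$$x_{i,l}(\rho)=\operatorname{cl}\big(2-l/(K\rho_i^2)\big).$$
It equals one on every nonzero row of $S_\rho$. Its support is stacked and has size at most $8Kn$, so it is admissible for $m=M$. It increases with $\rho$. Its derivative in $\rho_i$ has at most $2K\rho_i^2$ nonzero entries, each at most $4/\rho_i$, so it is $6\sqrt K$-Lipschitz.

Let $L(\rho)=U_{x(\rho)}S_\rho$, and let $L_X=L(\rho)$ for $\rho_i=\max(1,\|X_i\|)$. Then $\|S_\rho X\|_\infty\le2$, and (9) gives $\|L_XX\|_\infty\le2$. The cost is $O(M)$.

Given $X$ and $X'$, put $\rho''=\max(\rho,\rho')$ entrywise and $L=L(\rho'')$. Then $\|\rho''\|^2\le4n$, and
$$(L_X-L)X=(U_{x(\rho)}-U_{x(\rho'')})S_\rho X+U_{x(\rho'')}(S_\rho-S_{\rho''})X.$$
By (9), the first term has norm at most $24\xi\sqrt K\,\|\rho''-\rho\|=\varepsilon\|\rho''-\rho\|$. The second has the same bound, because $\rho_i\ln(\rho''_i/\rho_i)\le\rho''_i-\rho_i$. Finally, $\|\rho''-\rho\|\le\|X-X'\|$. The argument for $X'$ is symmetric. $\square$

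### A.4 Proof of Lemma 4

Keep $\xi$ and $\delta$ from Appendix A.3. For $1\le j\le\log_2M$, *level $j$* consists of the $m_j=M/2^j$ dyadic intervals of length $2^j$ in $[M]$. Let $\bar o_I$ be the average of $o$ on $I$, and put
$$x_I=\operatorname{cl}(16\bar o_I-1),\qquad\theta_I=\tfrac\pi2\operatorname{cl}(8\bar o_I-1).$$
View the values $x_I$ at level $j$ as a demand $x^j$ on the pieces $[m_j]\times\{1\}$. By Markov's inequality its support has size at most $\delta m_j/2$. So the maximum of two such demands is admissible. Also, $\theta_I>0$ implies $x_I=1$, and $\theta_I=0$ at the top level.

**Moving rows upward.** Index the rows of $Q^1=Y$ by level 1. At level $j$, set
$$c_I=\cos\theta_I\,Q^j_I,\qquad Q^{j+1}=U_{x^j}\big(\sin\theta_I\,Q^j_I\big)_I.$$
The rows of $Q^{j+1}$ are indexed by level $j+1$, and nothing leaves the top level. Each step $Q^j\mapsto((c_I)_I,Q^{j+1})$ is an isometry that does not increase the largest row norm. The same is therefore true of $Y\mapsto c$.

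Normalize $\|Y\|_\infty=1$ and put $\Delta=\|o-o'\|$. The vectors of averages at level $j$ differ by at most $2^{-j/2}\Delta$. Apply the two versions of step $j$ to the same input, with rows of norm at most one. The outputs differ by $O(2^{-j/2}\Delta)$, as one sees by comparing both packings with the packing for the maximum of the two demands and using (9). Replacing the steps one at a time gives $\|c-c'\|=O(\Delta)$.

**Writing rows into slots.** The coefficient $c_I$ vanishes outside $\mathcal S=\{I:\bar o_I<1/4\}$. Put $w=1-o$. For $I\in\mathcal S$ with halves $I_\pm$, let $\psi_I$ be the unit vector in the direction of
$$\frac{w\mathbf 1_{I_+}}{\|w\mathbf 1_{I_+}\|^2}-\frac{w\mathbf 1_{I_-}}{\|w\mathbf 1_{I_-}\|^2}.$$
It is orthogonal to $w\mathbf 1_I$, while the vector of any larger interval is a multiple of $w$ on $I$. So these vectors are orthonormal. They vanish wherever $o_u=1$.

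On the convex set $\{o:\bar o_I<1/4\}$, both denominators lie in $[2^j/8,\,2^j/2]$. Hence $\psi_I$ has entries $O(2^{-j/2})$ and is an $O(2^{-j/2})$-Lipschitz function of $o|_I$.

Define $J_oY=\sum_{I\in\mathcal S}\psi_Ic_I$. This is an isometry, and $\|J_oY\|_\infty=\sum_jO(2^{-j/2})=O(1)$. Moreover,
$$(J_o-J_{o'})Y=\sum_{\mathcal S}\psi_I(c_I-c'_I)+\sum_{\mathcal S'\setminus\mathcal S}\psi'_I(c_I-c'_I)+\sum_{\mathcal S\cap\mathcal S'}(\psi_I-\psi'_I)c'_I.$$
Each of the first two sums has norm at most $\|c-c'\|$. In the third, the intervals of level $j$ are disjoint and contribute $O(2^{-j/2}\Delta)$. The total is $O(\Delta)$.

**Cost.** The packings cost $O(\sum_jm_j)=O(M)$. One upward pass through the dyadic tree computes all averages and norms. On each half of $I$, the vector $\psi_I$ is a constant times $w$, so one downward pass computes $J_oY$. $\square$

### A.5 Proof of Proposition 1

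Place nodes $2,\dots,n-1$ on a line, and nodes $1$ and $n$ off it. No $r$-hop neighborhood contains both ends. Rotating node $n$ about the line therefore preserves every $\mathcal T_i$, but it changes the distance between the ends.

Now let $P$ be the zigzag, and suppose $\mathcal T$ has lower and upper Lipschitz constants $c_1$ and $c_2$ near $P$. Let $P^h$ have third coordinates $hi^2$ and otherwise agree with $P$. After any rigid motion of $P$, the third coordinates of the even nodes are an affine function of $i$. So the aligned distance between $P^h$ and $P$ is $\Omega(hn^{5/2})$.

Cut the path into at most $2n/r$ blocks of at most $r$ consecutive nodes. Fix a block $I$ and a node $a\in I$. Let $I^+$ be the set of at most $3r$ nodes within $r$ hops of $I$. A rotation about the second axis and a translation remove the affine term $h(2ai-a^2)$ to first order. Thus $P^h$ is congruent to a configuration with rows $\mathbf p_i+h(i-a)^2e_3+O_n(h^2)$. Let $Q$ have these rows on $I^+$ and the rows of $P$ elsewhere. By locality,
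$$\sum_{i\in I}\|\mathcal T_i(P^h)-\mathcal T_i(P)\|^2\le\|\mathcal T(Q)-\mathcal T(P)\|^2\le c_2^2\big(48r^5h^2+O_n(h^3)\big).$$
Sum over the blocks and let $h\to0$. This gives $c_1^2n^5=O(c_2^2nr^4)$, so $c_2/c_1=\Omega(n^2/r^2)$. $\square$

### A.6 Proof of Proposition 2

Fix a column $\ell=Le_i$, and let $q=\lfloor(n-2)/b\rfloor$. The fragments containing the $q$ entries of $\ell$ of largest absolute value have at most $n-2$ rows in total. So there is a unit vector $z\perp e_i$ such that $Lz$ vanishes on them.

Let $P$ and $P'$ have first columns $z+e_i$ and $z-e_i$, and zeros elsewhere. Then $d_\Gamma(P,P')^2=4$. On the chosen fragments the two outputs differ by a half turn, so these fragments contribute nothing. The others contribute at most four times the squared norm of $\ell$ on them. That squared norm is therefore at least $1-\varepsilon$, and each of its terms is at most $1/(q+1)$. Hence
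$$-\sum_u\ell_u^2\log_2\ell_u^2\ge(1-\varepsilon)\log_2\frac{n-1}b.$$

The sum of these entropies over the $n$ columns is zero before the first gate. A gate changes the entropy of a column by at most the squared norm of that column on the two affected rows. Rows of an isometry have norm at most one, so each gate changes the sum by at most $2$. The bound on $T$ follows. $\square$

### A.7 The Fragment Map for SE(3)

We record an explicit form of the Gram and Plücker construction of [3], to make its cost evident. For $Z\in\mathbb R^{b\times3}$ of rank three, let $\chi(Z)$ be the wedge product of its columns, rescaled to have norm $\sigma_3(Z)$. Let $\chi(Z)=0$ otherwise. The map
$$\Phi(Z)=\big(\sqrt{ZZ^T},\ \sqrt2\,\chi(Z)\big)$$
is $\mathrm{SO}(3)$-invariant and costs $O(b^3)$ operations.

At rank three, let $\Pi$ project onto the column space of $Z$. Then $|\dot\sigma_3|\le\|\Pi\dot Z\|$, and the unit wedge moves at speed at most $\|(I-\Pi)\dot Z\|/\sigma_3$. So $\|\dot\chi\|\le\|\dot Z\|$, and by continuity $\chi$ is 1-Lipschitz everywhere. Together with (8), this gives $\|\Phi-\Phi'\|\le2\,d_{\mathrm{SO}(3)}$.

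If $\det(Z^TZ')\ge0$, then $d_{\mathrm{SO}(3)}=d_{\mathrm O(3)}$. Otherwise $\langle\chi,\chi'\rangle<0$ by the Cauchy–Binet formula, and reflecting in a last singular direction gives
$$d_{\mathrm{SO}(3)}\le d_{\mathrm O(3)}+2\min(\sigma_3,\sigma'_3)\le d_{\mathrm O(3)}+\sqrt2\,\|\chi-\chi'\|.$$
In both cases (8) yields $d_{\mathrm{SO}(3)}\le\sqrt2\,\|\Phi-\Phi'\|$. The distortion is thus at most $2\sqrt2$. $\square$
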